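\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{notation}{Notation}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\K}{\mathcal K}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Two-machine routing open shop on a tree:\\ load thresholds for normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the two-machine routing open shop, two mobile machines leave a depot, process jobs at the nodes of a network and come back. An instance is \emph{normal} if its optimal makespan equals the standard lower bound. We ask whether an instance on a tree must be normal when the largest machine load $\ell_{\max}$ is large compared with the longest operation $p_{\max}$, whatever the tree and the travel times.

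In general it need not be. However, if the two operations of each job differ by a factor of at most $r$, then $\ell_{\max}/p_{\max}\ge r+\frac72+\frac1{r+1}$ suffices on any tree, and $\ell_{\max}/p_{\max}\ge\sqrt r+2+\frac1{\sqrt r}$ suffices on any chain. An optimal schedule is then found in linear time. Both bounds are exact for $r=1$. They are also attained in the limit as $r$ decreases to $2^k-3$ (trees) or to a perfect square (chains). A related condition shows that $n$ jobs drawn independently from a fixed distribution on $(0,1]^2$ are normal on all trees simultaneously, except with exponentially small probability. On a network whose distances are not a tree metric, a suitable depot admits arbitrarily large abnormal instances with unit operations.
\end{abstract}

\noindent\textbf{Keywords:} scheduling; routing open shop; standard lower bound; normal instance; machine load; polynomially solvable subclass; tree metric

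\section{Introduction}

In the open shop problem each of $m$ machines performs one operation on each of $n$ jobs. The order of operations is free, but two operations of one job or of one machine may not overlap. The makespan is to be minimized. Gonzalez and Sahni \cite{GS} solved the two-machine case in linear time and proved NP-hardness for three machines.

The problem becomes easy when the largest machine load $\ell_{\max}$ is large compared with the longest operation $p_{\max}$. Fiala \cite{Fi} showed that a ratio $\ell_{\max}/p_{\max}$ of order $m\log m$ guarantees a schedule of makespan $\ell_{\max}$. Cherniavskii et al.\ \cite{CKK} recently lowered this to $23m$. For \emph{proportionate} instances, in which all operations of a job are equal, Sevastyanov \cite{Se19} found the exact threshold $2m-2$ for $m\ge3$.

\medskip

In the \emph{routing open shop} \cite{ABC05,ABC06} the jobs are placed at the nodes of a transportation network $G$. The machines start at a depot, travel between the jobs and return. We write $RO2|G=tree|R_{\max}$ for the two-machine problem on a tree. It is NP-hard already on two nodes \cite{ABC06}, even for proportionate instances \cite{PC}. Approximation algorithms for the proportionate problem on a tree are given in \cite{CKS}.

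Much of the work on exact algorithms looks for classes of \emph{normal} instances, whose optimum equals the standard lower bound. Kononov \cite{Ko} gave such classes on two nodes in terms of the so-called diagonal job. Chernykh and Pyatkin \cite{CP} related normality to irreducible partitions of the jobs at a node. There are also results for a freely chosen depot \cite{KC} and for preemptive schedules on a tree \cite{AC}. For unit processing times, the optimum is bounded in terms of $n$ and $m$ in \cite{BP}.

The closest work is that of Chernykh and Lgotina \cite{CL}. They reduce any instance on a tree to an instance on a chain by aggregating jobs and contracting terminal edges. Three of the four possible outcomes guarantee normality. The fourth gives no conclusion, and it occurs even for chains with arbitrarily many unit jobs. They ask how often it occurs, and hence how well the word ``normal'' is justified.

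\medskip

In this paper we ask whether Fiala's phenomenon survives routing: \emph{does a large load force normality on every tree, for all travel times?} As far as we know, this question has not been considered. The answer depends on the largest ratio $r$ between the two operations of a job. Put
\begin{equation}\label{eq:fg}
f(r)\doteq r+\frac72+\frac1{r+1},\qquad g(r)\doteq\sqrt r+2+\frac1{\sqrt r}.
\end{equation}
We prove the following for two machines.
\begin{itemize}
\item The condition $\ell_{\max}\ge f(r)p_{\max}$ on a tree, or $\ell_{\max}\ge g(r)p_{\max}$ on a chain, implies normality and solvability in linear time (Theorem~\ref{th:main}).
\item The values $f(1)=5$ and $g(1)=4$ are exact, and each function is attained, as a limit from the right, at infinitely many points (Theorem~\ref{th:sharp}). Thus the threshold has order $r$ for trees and order $\sqrt r$ for chains. No threshold independent of $r$ exists.
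\item Without any bound on $r$, every abnormal instance on a tree has a set of jobs that takes one machine less than $2p_{\max}$ and the other more than $\frac12(\ell_{\max}-5p_{\max})$ (Theorem~\ref{th:set}). For independent jobs with a fixed distribution on $(0,1]^2$ this is exponentially unlikely (Corollary~\ref{cor:random}).
\item A network has a finite threshold for $r=1$ and every position of the depot if and only if its distances form a tree metric (Theorem~\ref{th:metric}).
\end{itemize}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:descent} presents the algorithm and describes the situation in which it fails. The sufficient conditions are derived in Section~\ref{sec:conditions}, and the matching examples are built in Section~\ref{sec:abnormal}. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminary notes}\label{sec:prelim}

An instance consists of a connected graph $G=\langle V,E\rangle$ with travel times $\tau(e)\ge0$, a depot $v_0\in V$, and jobs $J_1,\dots,J_n$, each located at a node. Job $J_j$ needs $a_j\ge0$ time units on machine $M_1$ and $b_j\ge0$ on machine $M_2$. We also call it a job $(a_j,b_j)$. At any moment a machine travels, waits, or processes one job at its current node. Operations cannot be interrupted, and the machines may use an edge simultaneously. A \emph{conflict} is an overlap of positive length between the two operations of a job, and a feasible schedule has no conflicts. Both machines are at $v_0$ at time $0$. The makespan $R_{\max}$ is the moment when both have finished all jobs and are back at $v_0$.

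Nodes without jobs are allowed and need not be visited. In a tree we delete all branches without jobs. We use fractional times freely, since rational data can be scaled to integers. Running times count arithmetic operations.

\begin{notation}\mbox{}
\begin{itemize}
\item $a(\K)$, $b(\K)$ --- the total processing times of a set $\K$ of jobs on $M_1$ and $M_2$;
\item $\ell_1\doteq\sum_ja_j$, $\ell_2\doteq\sum_jb_j$ --- the machine loads, and $\ell_{\max}\doteq\max\{\ell_1,\ell_2\}$;
\item $p_{\max}\doteq\max_j\max\{a_j,b_j\}$, assumed positive;
\item $\dist(u,v)$ --- the length of a shortest path between $u$ and $v$;
\item $T^*$ --- the length of a shortest closed walk through $v_0$ and all nodes with jobs (on a tree, $T^*=2\sum_e\tau(e)$);
\item $G_v$ --- the subtree formed by $v$ and its descendants, when $G$ is a tree rooted at $v_0$.
\end{itemize}
\end{notation}

With $v(j)$ denoting the location of $J_j$, the \emph{standard lower bound} \cite{ABC05} on the makespan is
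\[
\bar R\doteq\max\Bigl\{\ell_{\max}+T^*,\ \max_j\bigl(a_j+b_j+2\,\dist(v_0,v(j))\bigr)\Bigr\}.
\]
It equals $\ell_{\max}+T^*$ whenever $\ell_{\max}\ge2p_{\max}$.

\begin{definition}
A feasible schedule is \emph{normal} if its makespan is $\bar R$. An instance is \emph{normal} if it has a normal schedule, and \emph{abnormal} otherwise.
\end{definition}

\begin{definition}
Let $r\ge1$. An instance is \emph{$r$-bounded} if $a_j\le rb_j$ and $b_j\le ra_j$ for all $j$.
\end{definition}

We use the usual device of equalizing the loads (see, e.g., \cite{CKK}). Suppose $\ell_1\ge\ell_2$. Since $\sum_j\max\{a_j,b_j\}\ge\ell_1$, we can choose in linear time numbers $b'_j$ with
\begin{equation}\label{eq:pad}
b_j\le b'_j\le\max\{a_j,b_j\},\qquad\sum_jb'_j=\ell_1.
\end{equation}
Replacing $b_j$ by $b'_j$ preserves $\ell_{\max}$, $p_{\max}$, $T^*$ and $r$-boundedness. The starting times of a feasible schedule for the new instance are feasible for the old one. After a change of the time unit we obtain a \emph{balanced} instance, by which we mean one with $\ell_1=\ell_2$ and $p_{\max}=1$.

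The distances of a network form a \emph{tree metric} if they are the distances between some nodes of a tree with non-negative edge weights. We need the classical four-point condition.

\begin{theorem}[see Buneman \cite{Bu}]\label{th:four}
The distances of a network form a tree metric if and only if, for any four distinct nodes $u,v,w,z$, the maximum of
\[
\dist(u,v)+\dist(w,z),\quad\dist(u,w)+\dist(v,z),\quad\dist(u,z)+\dist(v,w)
\]
is attained at least twice.
\end{theorem}

\section{Descent procedure}\label{sec:descent}

Throughout this section we consider a balanced instance on a tree with $\ell_{\max}\ge4$. We look for a schedule in which the machines never wait and cross each edge exactly twice.

The following definition is modelled on the job aggregation and terminal edge contraction of \cite{CL}. There the result is a new job, which the machines cannot process simultaneously. We keep its inner structure and allow both machines to be inside it at once.

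\begin{definition}
A \emph{block} has a root node, two \emph{lengths} $A$ and $B$, and a set of \emph{passes}. Blocks are formed by three rules.
\begin{enumerate}
\item A job $(a,b)$ at node $v$ is a block with root $v$ and lengths $a,b$. Its only pass is to process the job.
\item Let $H_1,H_2$ be blocks with the same root, no common jobs, and lengths $A_1,B_1$ and $A_2,B_2$. Their \emph{union} has that root and lengths $A_1+A_2$, $B_1+B_2$. Its pass consists of passes of the two \emph{parts} $H_1,H_2$, in either order.
\item Let $H'$ be a block with root $v\ne v_0$ and lengths $A',B'$, and let $e$ join $v$ to its parent $u$. The \emph{extension} of $H'$ has root $u$ and lengths $A'+2\tau(e)$, $B'+2\tau(e)$. Its pass consists of travelling to $v$, a pass of $H'$, and travelling back.
\end{enumerate}
\end{definition}

Every pass takes time $A$ on $M_1$ and time $B$ on $M_2$. A pass read backwards is again a pass.

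Working from the leaves to the depot, unite at each node, two at a time, its jobs and the extensions of the blocks of its children. This gives in linear time a \emph{complete block}, which contains all jobs and has both lengths equal to $\ell_{\max}+T^*$. It remains to choose two passes of it that have no conflict when started together.

Suppose both machines pass a block. The \emph{entry lag} $x$ is the starting time of $M_2$ minus that of $M_1$. The \emph{exit lag} $y$ is the same difference for the finishing times, so $y=x+B-A$. Define
\[
\varphi(H)\doteq\frac{\min\{A,B\}}{\max\{A,B,1\}}.
\]
Note that $\varphi(H)\le\min\{A,B,1\}$ and $\varphi(H)\le A/\max\{B,1\}$.

\begin{definition}
A pass is \emph{regular} if, in every union, the part $H_1$ taken first and the part $H_2$ taken second satisfy $A_1B_2\le A_2B_1$.
\end{definition}

A regular pass always exists and is found in linear time. The next lemma concerns the two-machine flow shop on a tree with shortest routes. Averbakh and Berman \cite{AB} gave an exact algorithm for that problem, but we need an explicit bound. Ordering by slope to get such a bound is in the spirit of vector summation methods \cite{Se98}.

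\begin{lemma}\label{lem:flow}
If $x,y\ge\varphi(H)$ and both machines follow the same regular pass of $H$, then there is no conflict in $H$. The same holds if $x,y\le-\varphi(H)$ and both follow that pass backwards.
\end{lemma}

\begin{proof}
Time reversal turns the lags $(x,y)$ into $(-y,-x)$, so it is enough to prove the first claim. We use induction on the construction of $H$. Reversing time and also exchanging the machines swaps $A$ with $B$ and $x$ with $y$, and keeps the pass regular. So we may assume $A\le B$.

If $B\le1$, then $x\ge\varphi(H)=A$, and $M_1$ has finished by the time $M_2$ starts. This covers single jobs. Now let $B>1$ and put $\theta\doteq A/B=\varphi(H)$.

If $H$ is an extension of $H'$, then $H'$ has the same lags, and $A'\le\theta B'$. Hence $\varphi(H')\le\theta$ and the induction hypothesis applies.

Let $H$ be a union, with $H_1$ taken first. Regularity gives $A_1\le\theta B_1$, so $\varphi(H_1)\le\theta$. The lags of $H_1$ are $x$ and $z\doteq x+B_1-A_1\ge x$, and both are at least $\theta$. The lags of $H_2$ are $z$ and $y$. We have $y\ge\theta+(1-\theta)B\ge1\ge\varphi(H_2)$. Furthermore,
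\[
A_2=\theta B_2+\theta B_1-A_1\le\theta B_2+(B_1-A_1)\le z\max\{B_2,1\},
\]
so $z\ge\varphi(H_2)$. The induction hypothesis applies to both parts.
\end{proof}

Initially both lags are zero. The procedure below increases them by letting $M_2$ take a part first and $M_1$ take it last. It maintains a current block $H$ with entry lag $\beta$ and exit lag $\alpha$. Everything outside $H$ is already scheduled.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\centerline{\textbf{Procedure \texttt{Descent}}}
\smallskip
\texttt{Input:} a complete block of a balanced instance with $\ell_{\max}\ge4$.\\
\texttt{Output:} a normal schedule, or failure.
\begin{enumerate}
\item Let $H$ be the complete block, and let $\alpha=\beta=0$.
\item \textbf{While} $H$ is an extension of a block $H'$, replace $H$ by $H'$.
\item \textbf{If} $H$ is a single job, schedule it with the current lags and \textbf{STOP}.
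\item \textbf{If} the parts of $H$ can be numbered so that, for $\gamma\doteq\alpha+A_1-B_1$,
\[\min\{\beta,\gamma\}\ge\varphi(H_2)\quad\text{and}\quad\min\{\gamma,\alpha\}\ge\varphi(H_1),\]
\textbf{then} both machines take $H_2$ before $H_1$. Schedule both parts by Lemma~\ref{lem:flow} and \textbf{STOP}.
\item \textbf{If} the parts of $H$ can be numbered so that
\[\min\{A_1-\beta,\ B_1-\alpha\}\ge\varphi(H_2),\]
\textbf{then} $M_1$ takes $H_1$ first and $M_2$ takes $H_2$ first. Schedule $H_2$ by Lemma~\ref{lem:flow}, replace $(H,\alpha,\beta)$ by $(H_1,\alpha+A_2,\beta+B_2)$, and go to Step~2.
\item Report failure.
\end{enumerate}
\end{minipage}}
\end{center}

Let $\K_0$ be the set of jobs outside the current block, and let $A,B$ be the lengths of that block. At all times
\begin{equation}\label{eq:inv}
\alpha=a(\K_0)+z,\qquad\beta=b(\K_0)+z,\qquad L\doteq\alpha+A=\beta+B\ge\ell_{\max},
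\end{equation}
where $z\ge0$ is the travel time within the parts removed at Step~5.

\begin{lemma}\label{lem:correct}
\texttt{Descent} runs in linear time. Unless it fails, it returns a normal schedule.
\end{lemma}

\begin{proof}
At Step~3 we have $\beta=L-B\ge3>A$, so the job has no conflict. At Step~4 we have $\gamma=\beta+B_2-A_2$ by \eqref{eq:inv}. Hence the lags of $H_2$ are $\beta,\gamma$, and those of $H_1$ are $\gamma,\alpha$. At Step~5 the lags of $H_2$ are $\beta-A_1$ and $\alpha-B_1$, and those of $H_1$ are $\beta+B_2$ and $\alpha+A_2$. Thus Lemma~\ref{lem:flow} applies wherever it is used, and the update is correct.

Each machine makes one pass of the complete block, so the makespan is $\ell_{\max}+T^*$. Every block is examined a bounded number of times.
\end{proof}

The next lemma contains all we need to know about a failure. The tests at Steps~4 and~5 are unchanged by \emph{exchanging the machines}, that is, by swapping $\alpha$ with $\beta$ and each $A_i$ with $B_i$. (At Step~4 the numbering of the parts is reversed.)

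\begin{lemma}\label{lem:fail}
Suppose \texttt{Descent} fails. After exchanging the machines and renumbering the parts if necessary, there is $t\in(0,1]$ such that
\begin{gather}
\alpha<t,\qquad A_2<\beta+t,\label{eq:one}\\
t(A-2)<\min\{A_1,A_2\}.\label{eq:two}
\end{gather}
In addition, at least one of the following holds:
\begin{enumerate}
\item[\rm(i)] $A_1<\beta+1$;
\item[\rm(ii)] $B_1<\alpha+1$ and $A_2\le B_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:inv}, $(B_1-\alpha)-(A_1-\beta)=A_2-B_2$. Since the test at Step~5 fails, for either numbering
\begin{equation}\label{eq:F}
A_2\ge B_2\ \Rightarrow\ A_1<\beta+\varphi(H_2),\qquad
A_2\le B_2\ \Rightarrow\ B_1<\alpha+\varphi(H_2).
\end{equation}
Write $t=\varphi(H_1)$, $s=\varphi(H_2)$ and $\gamma=\alpha+A_1-B_1=\beta+B_2-A_2$. Up to symmetry there are two cases.

\smallskip
\textbf{Case 1:} $A_1\ge B_1$ and $A_2\ge B_2$. Number the parts so that $t\le s$. We have $B_1=t\max\{A_1,1\}$ and $B_2=s\max\{A_2,1\}$. By \eqref{eq:F}, $A_1<\beta+s$ and $A_2<\beta+t$. In particular (i) holds. As $B=\alpha+A-\beta$, we also get
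\begin{equation}\label{eq:B}
B<\alpha+t+A_1,\qquad B<\alpha+s+A_2.
\end{equation}

Suppose first that $\alpha<t$, so that \eqref{eq:one} holds. By \eqref{eq:B}, $tA\le B<2t+A_1$ and
\[
tA-t\le tA_1+s\bigl(\max\{A_2,1\}-1\bigr)\le B-s<t+A_2.
\]
These two inequalities give \eqref{eq:two}.

Suppose now that $\alpha\ge t$. Since $\beta\ge\gamma\ge\alpha$ and the test at Step~4 fails, $\gamma<s\le1$. If $A_1\ge1$, then $\gamma\ge t+(1-t)A_1\ge1$, a contradiction. So $A_1<1$. Also $\alpha\le\gamma<1$, and $L\ge4$ gives $A_2>2>A_1$. Put $t'\doteq s-(A_1-B_1)$. The inequality $\gamma<s$ shows that $t\le\alpha<t'\le1$. Using $A\ge1$ and \eqref{eq:B},
\[
t'A\le sA-(A_1-B_1)\le sA_2+B_1=B<2t'+A_1.
\]
Hence \eqref{eq:one} and \eqref{eq:two} hold with $t'$ in place of $t$.

\smallskip
\textbf{Case 2:} $A_1>B_1$ and $A_2<B_2$. Here $\gamma\ge\max\{\alpha,\beta\}$, so the failure of Step~4 gives $\alpha<t$ or $\beta<s$. Exchanging both the machines and the parts preserves this case and swaps the two alternatives. So assume $\alpha<t$. By \eqref{eq:F}, $B_1<\alpha+s$ and $A_2<\beta+t$. This gives \eqref{eq:one} and (ii).

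As $s\le\min\{1,A_2\}$, we have $s\le t+(1-t)A_2$. Therefore
\[
tA_1\le B_1<t+s\le2t+(1-t)A_2,
\]
which means $tA<2t+A_2$. Finally,
\[
tA_2\le A_2<\gamma+t<2t+(1-t)A_1,
\]
which means $tA<2t+A_1$. This proves \eqref{eq:two}.
\end{proof}

\section{Sufficient conditions of normality}\label{sec:conditions}

We now prove the main result. The functions $f$ and $g$ are defined in \eqref{eq:fg}.

\begin{theorem}\label{th:main}
Let $I$ be an $r$-bounded instance of $RO2|G=tree|R_{\max}$ satisfying one of the following conditions:
\begin{enumerate}
\item $\ell_{\max}\ge f(r)\,p_{\max}$;
\item $G$ is a chain, with the depot at any node, and $\ell_{\max}\ge g(r)\,p_{\max}$.
\end{enumerate}
Then $I$ is normal, and an optimal schedule can be found in linear time.
\end{theorem}

\begin{proof}
We may assume that $I$ is balanced. Since $f(r),g(r)\ge4$, we can run \texttt{Descent}. Suppose it fails, and take $t$ from Lemma~\ref{lem:fail}. By \eqref{eq:inv} and $r$-boundedness,
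\begin{equation}\label{eq:beta}
\beta\le r\alpha<rt.
\end{equation}
We show that $L<f(r)$ in the first case and $L<g(r)$ in the second. This contradicts $L\ge\ell_{\max}$.

\smallskip
\textbf{Case 1.} Put $t_0\doteq\frac{r+3}{2r+2}\in(\frac12,1]$, so that $f(r)=r+3+t_0$. By \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:beta},
\[
t(A-2)<A_2<(r+1)t,
\]
so $A<r+3$. If $t\le t_0$, then $L=\alpha+A<f(r)$.

Let $t>t_0$. From \eqref{eq:two} we get $t(A-2)<A/2$, that is, $A<2+\frac2{2t-1}$. The function $t+\frac2{2t-1}$ decreases on $(\frac12,1]$, and $\frac2{2t_0-1}=r+1$. Hence
\[
L<t+2+\frac2{2t-1}<t_0+r+3=f(r).
\]

\textbf{Case 2.} Build the complete block by adding the jobs of each node one at a time. If the depot is an inner node, add its jobs to one of the two branches and unite the branches last. The procedure cannot fail at this last union. Indeed, there $\alpha=\beta=0$, and the test at Step~5 holds when $H_2$ is the part with the smaller value of $\min\{A_i,B_i\}$. So at the failure one of the parts is a single job, and both its lengths are at most $1$.

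By \eqref{eq:two}, $t(A-2)<1$, so $L<2+t+1/t$. We claim that also $L<2+t+\beta$. If $H_1$ is a single job, then $L=\alpha+A_1+A_2<t+1+(\beta+1)$. If $H_2$ is a single job and (i) holds, then $L<t+(\beta+1)+1$. If $H_2$ is a single job and (ii) holds, then $L=\beta+B_1+B_2<\beta+(t+1)+1$. Together with \eqref{eq:beta} this gives
\[
L<2+\min\{t+1/t,\ t+rt\}.
\]
On $(0,1]$ the first expression decreases and the second increases. They coincide at $t=1/\sqrt r$, so $L<g(r)$.
\end{proof}

For example, if all processing times lie in $\{1,\dots,P\}$, then every instance on a tree with $n\ge P(P+4)$ jobs is normal. Smaller instances can be solved by enumeration. So the problem with positive integer processing times is fixed-parameter tractable in $p_{\max}$, with arbitrary travel times.

Theorem~\ref{th:main} covers instances left undecided by the reduction of \cite{CL}. Take a chain $(v_0,\dots,v_n)$ with very short edges, odd $n\ge5$, and one job $(1,1)$ at each node except the depot. The reduction merges the last $(n-1)/2$ jobs and moves the result to the next node. Merging it with the job there would raise $\bar R$, so the outcome is the fourth one. Theorem~\ref{th:main} shows that the instance is normal. On the other hand, the conditions of \cite{CL} do not require a large load, so the two results complement each other.

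The next theorem needs no bound on the ratios.

\begin{theorem}\label{th:set}
Let $I$ be an instance of $RO2|G=tree|R_{\max}$. Suppose that no set $\K$ of jobs, the empty set included, satisfies
\begin{equation}\label{eq:set}
\min\{a(\K),b(\K)\}<2p_{\max}\quad\text{and}\quad|a(\K)-b(\K)|>\tfrac12(\ell_{\max}-5p_{\max}).
\end{equation}
Then $I$ is normal, and an optimal schedule can be found in linear time.
\end{theorem}

\begin{proof}
The empty set shows that $\ell_{\max}\ge5p_{\max}$. We first check that the replacement \eqref{eq:pad} preserves the assumption. Let $\K$ satisfy \eqref{eq:set} for the times $a_j,b'_j$. If $a(\K)>b'(\K)$, then $\K$ satisfies \eqref{eq:set} for the original times too. Otherwise keep only the jobs of $\K$ with $b'_j>a_j$. They have $b'_j=b_j$ and still satisfy \eqref{eq:set}. So we may assume that $I$ is balanced.

Suppose \texttt{Descent} fails, and apply Lemma~\ref{lem:fail}. Recall that $\alpha<1$ and $A_2<\beta+1$. If (i) holds, then
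\[
\ell_{\max}\le L<\alpha+2\beta+2<2(\beta-\alpha)+5.
\]
By \eqref{eq:inv}, the set $\K_0$ satisfies \eqref{eq:set}.

If (ii) holds, put $D\doteq A_1-B_1$. Then $A_1<D+\alpha+1$, and $A_2\le B_2$ gives $\beta\le\alpha+D$. Hence
\[
\ell_{\max}\le L<\alpha+2(D+\alpha+1)<2D+5.
\]
Since $B_1<2$, the jobs of $H_1$ satisfy \eqref{eq:set}. Both cases contradict the assumption.
\end{proof}

In the following corollary the network may be chosen after the processing times are known.

\begin{corollary}\label{cor:random}
Let the pairs $(a_j,b_j)$ be drawn independently from a fixed distribution on $(0,1]^2$, and let $\mu$ be the mean of $a_j$. For all sufficiently large $n$, the following holds with probability at least $1-2e^{-\mu^2n/32}$. Every instance of $RO2|G=tree|R_{\max}$ with these $n$ jobs is normal and can be solved in linear time.
\end{corollary}

\begin{proof}
Fix $\delta>0$ with $\Pr(\min\{a_j,b_j\}<\delta)\le\mu/8$. Apply Hoeffding's inequality twice. With the stated probability, $\ell_1\ge3\mu n/4$ and at most $\mu n/4$ jobs have an operation shorter than $\delta$. Then any set $\K$ with $\min\{a(\K),b(\K)\}<2$ has at most $\mu n/4+2/\delta$ jobs. For large $n$,
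\[
|a(\K)-b(\K)|\le\frac{\mu n}4+\frac2\delta\le\frac{3\mu n}8-\frac52\le\frac12(\ell_{\max}-5p_{\max}),
\]
and Theorem~\ref{th:set} applies.
\end{proof}

\section{Abnormal instances with large load}\label{sec:abnormal}

Let $c_{\rm tree}(r)$ be the supremum of $\ell_{\max}/p_{\max}$ over all abnormal $r$-bounded two-machine instances on trees. Define $c_{\rm chain}(r)$ in the same way for chains. By Theorem~\ref{th:main}, $c_{\rm tree}\le f$ and $c_{\rm chain}\le g$.

Call an order of jobs \emph{admissible} if the jobs of every subtree $G_u$ are consecutive in it. To \emph{run} an order means to process its jobs one after another, ignoring travel times. All our examples on trees have the following form.

\begin{lemma}\label{lem:frame}
Consider an instance on a tree with $\ell_1=\ell_2\ge2p_{\max}$, in which every edge has weight $\eta>0$. Suppose that
\begin{enumerate}
\item the depot has no jobs and has exactly two neighbours, a leaf $w$ and a node $v$;
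\item the jobs at $w$ take total time $\alpha$ on $M_1$, and each of them has $a_j>0$ and $b_j\ge\alpha$;
\item whenever $M_1$ from time $\alpha$ and $M_2$ from time $0$ run admissible orders of the jobs of $G_v$, a conflict occurs.
\end{enumerate}
Then the instance is abnormal for all sufficiently small $\eta$.
\end{lemma}

\begin{proof}
In a normal schedule no machine waits, and each machine crosses each edge exactly twice. So both orders are admissible. Travel delays an operation by at most $T^*$, which tends to $0$ with $\eta$, and there are finitely many pairs of orders. It is therefore enough to find a conflict when any two admissible orders of all jobs are run from time $0$.

Each machine takes the jobs of $w$ first or last. If both take them first, then the first operation of $M_2$ covers the whole stay of $M_1$ at $w$, which gives a conflict. Time reversal preserves admissibility and conflicts, so the same happens if both take them last. Otherwise we may assume, again by time reversal, that $M_1$ takes them first and $M_2$ last. Then condition~3 applies.
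\end{proof}

The example for trees rests on a fixed point argument. A \emph{depth-first numbering} of the leaves of a complete binary tree of height $k$ numbers them $0,\dots,2^k-1$ so that the leaves below each node are consecutive.

\begin{lemma}\label{lem:fixed}
For any two depth-first numberings $\pi$ and $\sigma$ there is a leaf $u$ with $\pi(u)=\lfloor\sigma(u)/2\rfloor$.
\end{lemma}

\begin{proof}
Write the numbers with $k$ binary digits. In either numbering, two leaves have a common ancestor at depth $h$ exactly when their first $h$ digits agree. Put $F(u)\doteq\pi^{-1}(\lfloor\sigma(u)/2\rfloor)$. Halving shifts the digits to the right and inserts a leading zero. So if $u,u'$ have a common ancestor at depth $h<k$, then $F(u),F(u')$ have one at depth $h+1$. Hence the $k$-th iterate of $F$ is constant, and its value is a fixed point of $F$.
\end{proof}

\begin{theorem}\label{th:sharp}\mbox{}
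\begin{enumerate}
\item If $r=2^k-3$ for an integer $k\ge2$, then $c_{\rm tree}(r')\ge f(r)$ for all $r'>r$.
\item If $r=q^2$ for an integer $q\ge1$, then $c_{\rm chain}(r')\ge g(r)$ for all $r'>r$.
\item $c_{\rm tree}(1)=5$ and $c_{\rm chain}(1)=4$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:frame}. Below, $\delta>0$ is small and rational.

\smallskip
\textbf{Part 1.} Put $N=2^k=r+3$ and
\[
t_0=\frac N{2N-4}=\frac{r+3}{2r+2},\qquad t=t_0-\delta,\qquad\alpha=t_0-2\delta,
\]
\[
\beta=\alpha+N(1-t)=rt_0+(N-2)\delta.
\]
Let $G_v$ be a complete binary tree with $N$ leaves, with one job $(1,t)$ at each leaf. Place $r$ jobs $(\alpha/r,\beta/r)$ at $w$. Both loads equal $N+\alpha$, and $\beta/r>\alpha$.

To check condition~3, take any two admissible orders on $G_v$. By Lemma~\ref{lem:fixed}, some job has position $i$ on $M_1$ and position $h\in\{2i,2i+1\}$ on $M_2$, counting from $0$. In particular $i\le N/2-1$. Its operations occupy $[\alpha+i,\alpha+i+1]$ and $[ht,(h+1)t]$. Since $t>\frac12$,
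\[
(h+1)t\ge(2i+1)t\ge i+t>\alpha+i.
\]
Since $(N/2-1)(2t-1)=1-(N-2)\delta$,
\[
ht\le i+t+i(2t-1)\le i+t+1-(N-2)\delta<\alpha+i+1.
\]
So this job has a conflict, and the instance is abnormal.

As $\delta\to0$, we have $p_{\max}\to1$ and $\ell_{\max}\to N+t_0=f(r)$. The ratios of operations tend to $r$ at $w$ and to $1/t_0\le r$ in $G_v$. Thus the instance is $r'$-bounded for small $\delta$.

\smallskip
\textbf{Part 2.} Put
\[
t=\frac1q-2\delta,\qquad\alpha=\frac1q-3\delta,\qquad\beta=\alpha+(q+1)(1-t)=q+(2q-1)\delta.
\]
Take the chain $(w,v_0,v,u)$. Place $r$ jobs $(\alpha/r,\beta/r)$ at $w$, one job $J=(1,1)$ at $v$, and $q+1$ jobs $(1,t)$ at $u$. Both loads equal $q+2+\alpha$, and $\beta/r>\alpha$. Note that
\begin{equation}\label{eq:chain}
\alpha<t<(q+1)t<\alpha+1.
\end{equation}

Suppose $M_1$ takes $J$ before the jobs of $u$, that is, during $[\alpha,\alpha+1]$. Machine $M_2$ starts $J$ at time $0$ or $(q+1)t$. By $\alpha<1$ and \eqref{eq:chain}, both choices give a conflict.

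Otherwise $M_1$ starts at $u$ at time $\alpha$, and $M_2$ starts there at some time $i\in\{0,1\}$. By \eqref{eq:chain}, every operation of $M_2$ at $u$ ends strictly between $\alpha+i$ and $\alpha+i+1$. During this interval $M_1$ processes one job of $u$, and that job has a conflict.

As $\delta\to0$, we have $p_{\max}\to1$ and $\ell_{\max}\to q+2+1/q=g(r)$. The largest ratio of operations tends to $q^2=r$.

\smallskip
\textbf{Part 3.} Now both operations of each job are equal, and we call their length its size. Place one job of size $\alpha=1-\delta$ at $w$. A \emph{pair} is a leaf holding a long job of size $1$ and a short job of size $1-2\delta$.

Suppose the machines start a pair at times differing by $x$, where $0<x<1$ and $x\ne2\delta$. We claim that there is a conflict. The long job has one unless the earlier machine takes it first and the later machine takes it second. In the remaining case the long job has a conflict if $x<2\delta$, and the short job has one if $x>2\delta$.

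For the tree, let $v$ have no jobs and two children, each a pair. Machine $M_1$ starts its first pair at time $1-\delta$, and $M_2$ starts that pair at time $0$ or $2-2\delta$. So $x=1-\delta$ and there is a conflict. The load is $5-5\delta$.

For the chain, let $v$ have one job $J$ of size $1$ and one child, which is a pair. Machine $M_1$ starts $J$ at time $1-\delta$ or $3-3\delta$, and $M_2$ starts it at time $0$ or $2-2\delta$. Only the times $3-3\delta$ and $0$ avoid a conflict in $J$. But then the machines start the pair at times $1-\delta$ and $1$, so $x=\delta$ and the pair has a conflict. The load is $4-3\delta$.

Letting $\delta\to0$ and using Theorem~\ref{th:main} completes the proof.
\end{proof}

For an arbitrary $r>1$, apply Parts~1 and~2 at the largest suitable points below $r$. This gives
\[
\frac{r+3}2<c_{\rm tree}(r)\le f(r),\qquad\sqrt r+1<c_{\rm chain}(r)\le g(r).
\]

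The examples also apply to Theorem~\ref{th:set}. By Part~3, the number $5$ in \eqref{eq:set} cannot be lowered. In Part~1 every set of jobs has $|a(\K)-b(\K)|\le N(1-t)<\ell_{\max}/2$, while $\ell_{\max}/p_{\max}$ is unbounded. So the factor $\frac12$ cannot be raised, whatever constant replaces $5$.

Finally, we determine the networks on which a large load guarantees normality.

\begin{theorem}\label{th:metric}
For a network $G$ with given travel times and two machines, the following are equivalent.
\begin{enumerate}
\item The distances of $G$ form a tree metric.
\item For every depot and every $r\ge1$, all $r$-bounded instances on $G$ with $\ell_{\max}\ge f(r)p_{\max}$ are normal.
\item For every depot, all instances on $G$ with unit operations and sufficiently many jobs are normal.
\end{enumerate}
\end{theorem}

\begin{proof}
The optimum and $\bar R$ depend on the network only through the distances between the depot and the nodes with jobs. So 1 implies 2 by Theorem~\ref{th:main}. Clearly 2 implies 3.

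Suppose 1 is false. By Theorem~\ref{th:four} there are four nodes $v_0,v_1,v_2,v_3$ for which $\dist(v_0,v_2)+\dist(v_1,v_3)$ is strictly larger than the other two sums. The length of each of the three tours through these nodes is the total of the six distances minus one of the three sums. Hence $(v_0,v_1,v_2,v_3,v_0)$ is the only shortest tour, up to direction.

Take $v_0$ as the depot. Place $N_1\ge1$ unit jobs at $v_1$, one unit job $J$ at $v_2$, and $N_3\ge1$ unit jobs at $v_3$. In a normal schedule each machine travels exactly $T^*$ and never waits. By the triangle inequality, it processes $J$ between any job of $v_1$ and any job of $v_3$. So it starts $J$ at one of the two times
\[
N_i+\dist(v_0,v_i)+\dist(v_i,v_2),\qquad i\in\{1,3\}.
\]
We can choose arbitrarily large $N_1,N_3$ for which these times differ by less than $1$. Then $J$ always has a conflict, so 3 is false.
\end{proof}

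The restriction to two machines is also necessary. Take three machines, unit operations and one edge of positive weight. Place one job at the depot and any number $N\ge2$ of jobs at the other node. The standard lower bound is then $\ell_{\max}+T^*$. To attain it, every machine must process the depot job in the first or the last unit of time, so two machines conflict. (That an optimal schedule may have to revisit nodes was observed in \cite{BP}.)

\section{Conclusion}\label{sec:conclusion}

For two machines on a tree, the processing times alone can guarantee normality. When the operations of each job differ by a factor of at most $r$, the required load has order $rp_{\max}$ on trees and $\sqrt r\,p_{\max}$ on chains. Thus trees and chains behave differently, although every tree reduces to a chain with the same standard lower bound. For random jobs as in Corollary~\ref{cor:random}, abnormal instances are exponentially rare, which supports the use of the word ``normal''.

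Two questions remain open.

\smallskip
\textbf{Problem 1.} Determine $c_{\rm tree}(r)$ between the points $2^k-3$. In particular, does $c_{\rm tree}(r)/r$ tend to $1$?

\smallskip
\textbf{Problem 2.} Find the order of the threshold, as a function of $r$, for stars and for trees of bounded depth.

\begin{thebibliography}{99}

\bibitem{AC}
P.M. Agzyamova and I.D. Chernykh, \emph{On the two-machine routing open shop on a tree with preemption allowed}, Siberian Electronic Mathematical Reports 19 (2022), pp. 548--561.

\bibitem{AB}
I. Averbakh and O. Berman, \emph{Routing two-machine flowshop problems on networks with special structure}, Transportation Science 30 (1996), pp. 303--314.

\bibitem{ABC05}
I. Averbakh, O. Berman, and I. Chernykh, \emph{A 6/5-approximation algorithm for the two-machine routing open-shop problem on a two-node network}, European Journal of Operational Research 166 (2005), pp. 3--24.

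\bibitem{ABC06}
I. Averbakh, O. Berman, and I. Chernykh, \emph{The routing open-shop problem on a network: Complexity and approximation}, European Journal of Operational Research 173 (2006), pp. 531--539.

\bibitem{Bu}
P. Buneman, \emph{A note on the metric properties of trees}, Journal of Combinatorial Theory, Series B 17 (1974), pp. 48--50.

\bibitem{CKK}
M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, and A. Shekhovtsov, \emph{Closing Open Shop up to constant factors}, arXiv:2611.38982 (2026).

\bibitem{CKS}
I. Chernykh, O. Krivonogova, and A. Shmyrina, \emph{Approximation algorithms for two-machine proportionate routing open shop on a tree}, Lecture Notes in Computer Science 13930, Springer, 2023, pp. 197--211.

\bibitem{CL}
I.D. Chernykh and E.V. Lgotina, \emph{Two-machine routing open shop on a tree: instance reduction and efficiently solvable subclass}, Optimization Methods and Software 36 (2021), pp. 821--841; arXiv:1911.00236.

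\bibitem{CP}
I. Chernykh and A. Pyatkin, \emph{Irreducible bin packing and normality in routing open shop}, Annals of Mathematics and Artificial Intelligence 89 (2021), pp. 899--918.

\bibitem{Fi}
T. Fiala, \emph{An algorithm for the open-shop problem}, Mathematics of Operations Research 8 (1983), pp. 100--109.

\bibitem{GS}
T. Gonzalez and S. Sahni, \emph{Open shop scheduling to minimize finish time}, Journal of the ACM 23 (1976), pp. 665--679.

\bibitem{KC}
A.P. Khramova and I. Chernykh, \emph{A new algorithm for the two-machine open shop and the polynomial solvability of a scheduling problem with routing}, Journal of Scheduling 24 (2021), pp. 405--412.

\bibitem{Ko}
A. Kononov, \emph{On the routing open shop problem with two machines on a two-vertex network}, Journal of Applied and Industrial Mathematics 6 (2012), pp. 318--331.

\bibitem{PC}
A.V. Pyatkin and I.D. Chernykh, \emph{On complexity of two-machine routing proportionate open shop}, Siberian Electronic Mathematical Reports 19 (2022), pp. 528--539.

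\bibitem{Se98}
S. Sevastyanov, \emph{Nonstrict vector summation in multi-operation scheduling}, Annals of Operations Research 83 (1998), pp. 179--212.

\bibitem{Se19}
S. Sevastyanov, \emph{Some positive news on the proportionate open shop problem}, Siberian Electronic Mathematical Reports 16 (2019), pp. 406--426.

\bibitem{BP}
R. van Bevern and A.V. Pyatkin, \emph{A fixed-parameter algorithm for a routing open shop problem: unit processing times, few machines and locations}, arXiv:1603.01191 (2016).

\end{thebibliography}

\end{document}
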